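# On N-gram Hamming Decoding of Markov Chains: How Window Length and Accuracy Determine the Cost of Optimal Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A next-token predictor must be paired with a decoding algorithm before it yields a sequence. Trauger and Tewari showed that an optimal decoder for the N-gram Hamming loss may need exponentially many queries to the predictor. This paper asks how simple the distribution can be while decoding stays exponential. We study first-order Markov chains of length $L$ over a vocabulary $\mathcal V$. A few queries reveal such a chain, and both the Hamming loss ($N=1$) and the 0-1 loss ($N=L$) are easy for it.

We find that the losses in between are NP-hard, even for sequences made of independent bits and independent pairs of bits. Exact decoding is possible in time $|\mathcal V|^{\min\{N,L-N\}}$ up to polynomial factors. Under standard exponential time hypotheses, it needs time $|\mathcal V|^{\Omega(L)}$ when $L=2N$, and in general the exponent $N$ cannot be reduced by any constant factor. We then show that the expected number of correct N-grams can be maximized within a factor $1-\varepsilon$ in time $(|\mathcal V|/\varepsilon)^{O(1/\varepsilon)}$ times a fixed polynomial, for every $N$. Under Gap-ETH, the order $1/\varepsilon$ of this exponent is optimal.

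## 1 Introduction

Language models supply probabilities one token at a time, while their outputs are judged as whole sequences. Trauger and Tewari (2025) study when a decoding algorithm closes this gap, in the sense that its risk converges to the best possible risk. For the goal of retrieving a correct answer they use the N-gram Hamming loss, which counts the incorrect blocks of $N$ consecutive tokens. Their Theorem 4.2 states that an optimal decoder can be forced to query $|\mathcal V|^L-1$ next-token probabilities.

That bound concerns missing information: a better output may lie behind a prefix that was never queried. It says nothing about distributions that the decoder can learn completely. The same paper offers a natural test case, since its experiments use Markov chains and find their optimal outputs by brute force. For a Markov chain, the case $N=1$ is solved by the marginals and the case $N=L$ by the Viterbi algorithm. One might therefore expect a fast algorithm for every $N$.

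The question has an older history. Rabiner (1989) suggested decoding a hidden Markov model by maximizing the expected number of correct pairs or triples of states. The posterior is a Markov chain, so this is the same problem. Lember and Koloydenko (2014) study it for general block length. They note that its cost grows with the block length, and they replace the sum of block probabilities by a product, which is always tractable. Kuljus and Lember (2022) compute Rabiner's decoder for blocks of length up to 14, and Bæk et al. (2025) compare decoders by their block accuracy.

Known hardness results concern richer models or other criteria. The most probable sequence is NP-hard to find when there are hidden states (Goodman, 1998; Brejová et al., 2007) or when the predictor is a general polynomial-time program (Pachet and Roy, 2026). Nánási et al. (2012) prove hardness for several other annotation criteria. Ichihara et al. (2025) bound the additive error of sampling-based minimum Bayes risk decoding. We know of no earlier hardness result or relative approximation scheme for the N-gram Hamming loss on Markov chains.

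We show that the exponential barrier survives on these chains, now for computational reasons. If the tokens are independent, greedy decoding is optimal for every $N$. If disjoint adjacent pairs of tokens may be dependent, optimal decoding is already NP-hard. We also show how far the barrier can be lowered by accepting a small relative error. Running times in the table omit polynomial factors.

| Goal | Algorithm | Lower bound |
|---|---|---|
| Optimal output, $L=2N$ | $\lvert\mathcal V\rvert^{L/2}$ | $\lvert\mathcal V\rvert^{cL}$ under ETH |
| Optimal output, any $L$ | $\lvert\mathcal V\rvert^{N}$ | $\lvert\mathcal V\rvert^{(1-\zeta)N}$ for every $\zeta>0$ under SETH |
| $(1-\varepsilon)$-optimal output | $(\lvert\mathcal V\rvert/\varepsilon)^{O(1/\varepsilon)}$ | $\lvert\mathcal V\rvert^{c/\varepsilon}$ under Gap-ETH |

The underlying observation is that the loss makes a chain behave like a two-dimensional grid. Once this is made precise, we can adapt several known ideas: the shifting technique of Baker (1994), rounding along a tree of logarithmic depth (Lampis, 2014), the clause-by-clause layout of Lokshtanov et al. (2011), and the tiling argument of Marx (2007).

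Section 2 gives notation and background, and Section 3 states the problem. Section 4 treats optimal decoding and Section 5 treats approximate decoding. The proofs are in Appendix A.

## 2 Notation and background

We write $[j]=\{1,\dots,j\}$ and $y_{i:j}=y_i\dots y_j$. Outputs lie in $\mathcal V^L$, and we fix a single input and omit it. The marginal probability of seeing $y_{i:j}$ at positions $i,\dots,j$ is $p(y_{i:j})$. Throughout,
$$n=N-1,\qquad M=L-N+1 .$$
For $i\in[M]$, *window* $i$ consists of the positions $i,\dots,i+n$. An *edge* is a pair of adjacent positions.

### 2.1 Expected risk

The N-gram Hamming loss is the number of windows on which the output differs from the true sequence. By linearity of expectation, the risk of an output $y$ is $M-g(y)$, where
$$g(y)=\sum_{i=1}^{M}p(y_{i:i+n})$$
(Trauger and Tewari, 2025, Lemma 4.1). Let $g^*=\max_y g(y)$. We call $y$ *optimal* if $g(y)=g^*$, and *$(1-\varepsilon)$-optimal* if $g(y)\ge(1-\varepsilon)g^*$.

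### 2.2 Decoders

A decoder queries next-token distributions and returns a sequence. It is *consistent* for $p$ if its risk tends to the minimum whenever its predictors converge to the conditionals of $p$. The $K_T$-lookahead decoder repeatedly finds the most probable continuation of length $K$ and keeps the first $T$ tokens. Greedy decoding is the case $K=T=1$.

### 2.3 Complexity hypotheses

Our lower bounds are reductions from satisfiability. We use the standard hypotheses in the following forms.

* **ETH** (Impagliazzo et al., 2001, together with their sparsification lemma). For some $c_0>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_0m})$.
* **SETH** (Impagliazzo and Paturi, 2001). For no $\zeta>0$ can satisfiability of CNF formulas with $v$ variables be decided in time $2^{(1-\zeta)v}$ times a polynomial.
* **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). Let Gap-3SAT$_\alpha$ be the problem of distinguishing satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses. For some $\alpha,c_0>0$, it cannot be solved in time $O(2^{c_0m})$.

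We also use the nearly linear PCP theorem (Dinur, 2007). For some $\alpha,c_1>0$, it gives a polynomial-time reduction from 3-SAT with $m_0$ clauses to Gap-3SAT$_\alpha$ with $O(m_0\log^{c_1}m_0)$ clauses.

## 3 Problem setup

The distribution is a first-order Markov chain,
$$p(y)=\pi_1(y_1)\prod_{j=1}^{L-1}P_j(y_j,y_{j+1}),$$
with rational entries. The matrices may depend on $j$, as they do for the posterior of a hidden Markov model. If $\pi_i$ is the marginal at position $i$, then
$$p(y_{i:i+n})=\pi_i(y_i)\prod_{j=i}^{i+n-1}P_j(y_j,y_{j+1}).\tag{1}$$

The input consists of $N$, $\pi_1$ and $P_1,\dots,P_{L-1}$. Its length in bits is $|p|$, and $\mathrm{poly}(|p|)$ denotes a polynomial of fixed degree. Any value $g(y)$ can be computed in polynomial time.

Explicit access and query access are equivalent here. Queries can be answered from the input. Conversely, one next-token distribution for each position and reachable token determines the chain, and there are at most $L|\mathcal V|$ of these.

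A constant sequence of correct predictors converges, so a consistent decoder must be optimal with probability one when given the true conditionals. Fixing its random bits gives a deterministic optimal decoder with the same worst-case running time. The lower bounds of Section 4 therefore apply to all decoders that are consistent on the stated distributions.

## 4 Optimal decoding for N-gram Hamming loss

We begin with the upper bound. The bound $|\mathcal V|^N$ comes from the usual dynamic program for block decoding.

**Proposition 1.** *An optimal output can be found in time $|\mathcal V|^{\min\{N,L-N\}}\,\mathrm{poly}(|p|)$.*

The proof is in Appendix A.1. The problem is thus easy near both the Hamming loss and the 0-1 loss, and the bound is largest halfway between them.

### 4.1 Independent pairs already require exponential time

For independent tokens, the most probable token at each position maximizes every window at once. The next theorem shows that the smallest amount of dependence changes this.

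**Theorem 4.1.** *Fix any vocabulary with $|\mathcal V|\ge2$. Consider instances with $L=2N$ in which the positions are divided into mutually independent words of one or two adjacent tokens. Finding an optimal output on these instances is NP-hard. Under ETH there is a constant $c>0$, independent of $\mathcal V$, such that it cannot be done in time $|\mathcal V|^{cL}\,\mathrm{poly}(|p|)$.*

The proof is in Appendix A.2. We start from a distribution with exponentially many tied optimal outputs and perturb it so that every first-order change in $g$ cancels. At second order, words that share a window interact even though they are independent. We arrange these interactions to form the squared error of a subset sum.

The experiments of Trauger and Tewari use fully connected chains with a single transition matrix. That class is hard as well.

**Corollary 4.1.1.** *Finding an optimal output is NP-hard for time-homogeneous chains on $2L$ states whose initial and transition probabilities are all positive. Under ETH it cannot be done in time $2^{cL}\,\mathrm{poly}(|p|)$.*

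The proof is in Appendix A.3. With uninformative observations, the posterior of a hidden Markov model equals its prior. Hence Rabiner's decoder is NP-hard to compute when the block length is part of the input.

### 4.2 Markov chains can simulate grids

Write the sequence in rows of length $n$. Each window then ends directly below the position where it starts. The transitions link horizontal neighbors, and the two ends of a window link vertical neighbors.

In (1), the marginals are determined by the transitions, so it is not clear that both kinds of links can be chosen freely. The next lemma shows that they can.

**Lemma 4.2.** *Let $N\ge2$, let $\mathcal A$ be a set of $q$ symbols, and let $\eta,\kappa\in(0,1]$. Take functions $f_j,h_j:\mathcal A\to[\eta,1]$ for $j\in[L]$ and $w_j:\mathcal A^2\to[0,1]$ for $j\in[L-1]$. Then there are a number $Z>0$ and a Markov chain on a vocabulary $\mathcal A\cup\mathcal B$, with $|\mathcal B|=\lceil 4q/(\eta\kappa)\rceil$, such that*
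$$p(y_{i:i+n})=Z\,f_i(y_i)\,h_{i+n}(y_{i+n})\prod_{j=i}^{i+n-1}w_j(y_j,y_{j+1})\qquad\text{if }y_{i:i+n}\in\mathcal A^N,$$
*and $p(y_{i:i+n})\le\kappa Z$ otherwise. For rational data, the chain and $Z$ are computable in time polynomial in $|\mathcal B|$ and the size of the data.*

The proof is in Appendix A.4.

### 4.3 The exponent $N$ cannot be improved

A grid of width $n$ can carry nearly $n\log_2|\mathcal V|$ bits from each row to the next. This is enough to check one clause of a formula in every row.

**Theorem 4.3.** *For every $\zeta\in(0,1)$ there is a fixed vocabulary with the following property. If optimal outputs can be found in time $|\mathcal V|^{(1-\zeta)N}\,\mathrm{poly}(|p|)$, then CNF satisfiability with $v$ variables can be decided in time $2^{(1-\zeta^2)v}$ times a polynomial. In particular, SETH fails.*

The proof is in Appendix A.5.

## 5 Approximate decoding for N-gram Hamming loss

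Long blocks usually have small probability, so we measure accuracy relative to $g^*$.

Lookahead gives no guarantee of this kind. Let $L=2N+1$, and let the first token select one of two branches with disjoint symbols. With probability $2/3$, the next $2N$ tokens are independent and uniform on two symbols. With probability $1/3$, the next $N$ tokens are independent and uniform on eight symbols, and the last $N$ are constant. For every $K$, the most probable prefixes of length $K$ lie in the first branch. Every $K_T$-lookahead decoder, including the Viterbi decoder, therefore has $g\le(N+2)2^{1-N}$. The last window of the second branch gives $g^*\ge1/3$.

### 5.1 An approximation scheme for every $N$

For a set $\mathcal I$ of windows, let $g_{\mathcal I}(y)=\sum_{i\in\mathcal I}p(y_{i:i+n})$. We first handle a grid with few rows, however long the rows are.

**Lemma 5.1.** *Let $N\ge2$, $k\le L$ and $0<\varepsilon\le1/2$. If $\mathcal I$ consists of at most $kn$ consecutive windows, then $g_{\mathcal I}$ can be maximized within a factor $1-\varepsilon$ in deterministic time $(k|\mathcal V|/\varepsilon)^{O(k)}\,\mathrm{poly}(|p|)$.*

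The proof is in Appendix A.6. It works across the columns of the grid and summarizes each partial solution by $2k+1$ numbers. Rounding these numbers directly would put a factor $N^{O(k)}$ in the running time, because relative errors accumulate over $N$ multiplications. We avoid this by normalizing the numbers and rounding their logarithms to a small relative error.

**Algorithm 1** (for $N\ge2$).

1. Set $k=\min\{\lceil2/\varepsilon\rceil,\lceil M/n\rceil\}$. Split the windows into consecutive batches of $n$, the last possibly shorter.
2. For each $s\in\{0,\dots,k\}$, discard the batches whose index is $s$ modulo $k+1$. Apply Lemma 5.1 with accuracy $\varepsilon/2$ to each remaining run of batches. Combine the answers, filling uncovered positions arbitrarily.
3. Return the best of these $k+1$ sequences.

**Theorem 5.2.** *For every Markov chain, every $N$ and every $0<\varepsilon\le1/2$, a $(1-\varepsilon)$-optimal output can be found in deterministic time*
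$$(|\mathcal V|/\varepsilon)^{O(\min\{1/\varepsilon,\;L/N\})}\,\mathrm{poly}(|p|).$$

The proof is in Appendix A.7. When $|\mathcal V|\ge1/\varepsilon$, the time is $|\mathcal V|^{O(1/\varepsilon)}\mathrm{poly}(|p|)$. Allowing relative error $\varepsilon$ thus replaces $N$ by $O(1/\varepsilon)$ in the exponent.

### 5.2 The exponent $1/\varepsilon$ cannot be improved

The lower bound holds even when the base $|\mathcal V|$ is enlarged to the full input length.

**Theorem 5.3.**

1. *Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm finds $(1-\varepsilon)$-optimal outputs in time $O(|p|^{c/\varepsilon})$.*
2. *Under ETH, for no $\zeta\in(0,1)$ is there an algorithm that finds them in time $2^{\mathrm{poly}(1/\varepsilon)}\,|p|^{O((1/\varepsilon)^{1-\zeta})}$.*

The proof is in Appendix A.8. It uses a growing vocabulary. For a fixed vocabulary, the dependence on $1/\varepsilon$ still cannot be polynomial.

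**Proposition 2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $(1-\varepsilon)$-optimal outputs in time polynomial in $|p|$ and $1/\varepsilon$, even when $|\mathcal V|=516$.*

This is proved together with Theorem 4.3 in Appendix A.5.

## 6 Conclusion and future work

Consistent decoding for the N-gram Hamming loss remains intractable when the decoder knows the whole distribution and can easily find its mode. The difficulty comes from the overlap of long windows, and it appears as soon as pairs of tokens are dependent. On Markov chains, a small relative error removes the exponential dependence on $N$, at the price of an exponent of order $1/\varepsilon$.

Our hard instances have exponentially small $g^*$. The lower bounds therefore concern exact optimality, which consistency requires, and relative error. They do not rule out a small additive error.

Two cases remain open. Corollary 4.1.1 lets the number of states grow with $L$, and we do not know the complexity for time-homogeneous chains with a fixed number of states. Also, for a fixed vocabulary, Theorem 5.2 has a factor $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$, while Proposition 2 only excludes a polynomial one.

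## References

Bæk, Z. E. D., Coll Macià, M., Skov, L., and Hobolth, A. (2025). Advanced posterior analyses of hidden Markov models: finite Markov chain imbedding and hybrid decoding. arXiv:2504.15156.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1).

Brejová, B., Brown, D. G., and Vinař, T. (2007). The most probable annotation problem in HMMs and its application to bioinformatics. *Journal of Computer and System Sciences*, 73(7).

Cormen, T. H., Leiserson, C. E., Rivest, R. L., and Stein, C. (2009). *Introduction to Algorithms*, third edition. MIT Press.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3).

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Goodman, J. (1998). *Parsing Inside-Out*. PhD thesis, Harvard University. arXiv:cmp-lg/9805007.

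Ichihara, Y., Jinnai, Y., Ariu, K., Morimura, T., and Uchibe, E. (2025). Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Kuljus, K. and Lember, J. (2022). Hybrid classifiers of pairwise Markov models. arXiv:2203.10574.

Lampis, M. (2014). Parameterized approximation schemes using graph widths. In *ICALP*.

Lember, J. and Koloydenko, A. A. (2014). Bridging Viterbi and posterior decoding: a generalized risk approach to hidden path inference based on hidden Markov models. *Journal of Machine Learning Research*, 15:1–58.

Lokshtanov, D., Marx, D., and Saurabh, S. (2011). Known algorithms on graphs of bounded treewidth are probably optimal. In *SODA*.

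Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

Marx, D. (2007). On the optimality of planar and geometric approximation schemes. In *FOCS*.

Nánási, M., Vinař, T., and Brejová, B. (2012). Sequence annotation with HMMs: new problems and their complexity. arXiv:1210.2587.

Pachet, F. and Roy, P. (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.

Rabiner, L. R. (1989). A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2).

Trauger, J. and Tewari, A. (2025). On next-token prediction in LLMs: how end goals determine the consistency of decoding algorithms. arXiv:2505.11183.

## A Proofs

### A.1 Proof of Proposition 1

For $N=1$, maximize each marginal. For $N\ge2$, form a layered graph whose vertices are the possible $(N-1)$-grams at each position. Its arcs are the $N$-grams, weighted by their probabilities. A longest path is an optimal output, and it is found in time $|\mathcal V|^N\mathrm{poly}(|p|)$.

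Now suppose $L-N<N$, so that $M\le N$ and every window contains position $M$. Enumerate $y_{1:M}$. Set $e_j=p(y_{j-N+1:M})$ for $j\ge N$, and $e_j=0$ for $j<N$. By (1),
$$g(y)=\sum_{j=M}^L e_j\prod_{l=M}^{j-1}P_l(y_l,y_{l+1}).$$
The maximum over the remaining tokens is $F_M(y_M)$, where
$$F_L(x)=e_L,\qquad F_j(x)=e_j+\max_{x'}P_j(x,x')F_{j+1}(x').$$
The total time is $|\mathcal V|^{M}\mathrm{poly}(|p|)=|\mathcal V|^{L-N}\mathrm{poly}(|p|)$. ∎

### A.2 Proof of Theorem 4.1

**The starting problem.** Let $q=|\mathcal V|$. The textbook reduction (Cormen et al., 2009, Section 34.5.5) turns a 3-CNF formula with $m_0$ clauses into a subset sum instance with $\nu=O(m_0)$ numbers of $O(\nu)$ bits.

Divide these numbers into $m=\lceil\nu/\lfloor\log_2q\rfloor\rceil$ groups of size at most $\lfloor\log_2 q\rfloor$. List all subset sums of group $j$ as $\tilde w_j(x)$ for $x\in\mathcal V$, repeating entries if needed. Put
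$$w_j(x)=q\tilde w_j(x)-\sum_{x'}\tilde w_j(x'),$$
and transform the target accordingly. We obtain integers with $\sum_xw_j(x)=0$ and $|w_j(x)|\le W$, where $1\le W\le q2^{O(\nu)}$. The question is whether some $x_1,\dots,x_m$ satisfy
$$\sum_jw_j(x_j)=\tau\tag{2}$$
for a given integer $\tau$.

**The distribution.** Let $r=\lceil\log_q(4mW)\rceil$. The sequence consists of the following independent pieces, in order:

* $r$ constant tokens;
* $m$ *left words* of two tokens each;
* $2r$ uniform tokens;
* $m$ *right words* of two tokens each;
* $r$ constant tokens.

Set $N=2r+2m$. Then $L=2N=O(1+\nu/\log q)$, with an absolute implied constant.

Let $J=3/(2q^2)$. Left word $j$ equals $xx$ with probability $Ja_j(x)$, and its second token equals $x$ with probability $s_j(x)/q$. The difference is divided equally among the words $x'x$ with $x'\ne x$. Symmetrically, right word $j$ equals $xx$ with probability $Jb_j(x)$, and its first token equals $x$ with probability $t_j(x)/q$. The difference is divided equally among the words $xx'$ with $x'\neq x$.

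To define these four functions, let
$$\lambda=\tfrac23,\qquad R=1+q+\dots+q^r,\qquad \Lambda=2R+(m-1)+m\lambda,$$
$$H_j=R+(j-1)(1+\lambda),\qquad H_j'=R+(m-j)(1+\lambda),\qquad S_j=H_jH'_j/\lambda .$$
Note that $H_j+\lambda+H_j'=\Lambda$. Writing $u=w_j(x)$, set
$$a_j(x)=1+\delta u+\frac{\delta^2}{H_j}\Big(\Lambda\tau u-\frac{S_j+\Lambda}{2}u^2\Big),\qquad s_j(x)=1-\delta\frac{H_j}{\lambda}u,$$
$$b_j(x)=1+\delta u-\frac{\delta^2S_j}{2H_j'}u^2,\qquad t_j(x)=1-\delta\frac{H'_j}{\lambda}u .$$
Since $w_j$ sums to zero, each word has total mass one.

Let $Z=q^{-2r}J^m$ and $G(y)=g(y)/Z$. Every word probability and every token marginal is a polynomial in $\delta$. Let $\Gamma_0\ge1$ bound the sum of the absolute values of the coefficients of each one. A window meets at most $m+1$ two-token words, so $\Gamma=M\Gamma_0^{m+1}/Z$ is such a bound for every $G(y)$. Choose
$$\delta=\frac1{16q^2\Gamma}.$$
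This number has polynomially many bits. At $\delta=0$, a word with unequal tokens has probability
$$\frac{q-3/2}{q^2(q-1)}\in\Big[\frac1{2q^2},\ \frac23J\Big].$$
The perturbation changes each word probability by at most $\Gamma\delta$, so all word probabilities remain positive.

**Optimal outputs are regular.** Call $y$ *regular* if its constant tokens are correct and each two-token word has equal tokens. At $\delta=0$, a regular output maximizes every window, since the token marginals within words are uniform.

An output that is not regular has a defect lying wholly in the first or the last window. On regular outputs, each of these windows contributes $q^r\ge1$ to $G$, and the defect removes at least a third of that. Passing to our value of $\delta$ changes each $G(y)$ by at most $\Gamma\delta\le1/64$. Hence every optimal output is regular.

**The value of a regular output.** Let its left words be $x_jx_j$ and its right words be $x_j'x_j'$. Evaluate $a_j,s_j$ at $x_j$ and $b_j,t_j$ at $x'_j$. Then
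$$G=R\prod_{l}a_l+\lambda\sum_{j=1}^m s_jt_j\prod_{l<j}b_l\prod_{l>j}a_l+\sum_{j=1}^{m-1}\prod_{l\le j}b_l\prod_{l>j}a_l+R\prod_lb_l .\tag{3}$$
Indeed, the first $r+1$ windows contain all left words and $r,\dots,2r$ uniform tokens. They give the first term, and the last $r+1$ windows give the last term in the same way. Window $r+2j$ runs from the second token of left word $j$ to the first token of right word $j$. It gives the $j$th term of the first sum, because $q^{-2}/J=\lambda$. We call this term *cut $j$*. Window $r+2j+1$, for $1\le j<m$, gives the $j$th term of the second sum.

Order the terms of (3) by the positions of their windows, and call a term's value at $\delta=0$ its *weight*. The factor $a_j$ occurs exactly in the terms before cut $j$, whose total weight is $H_j$. The factor $b_j$ occurs exactly in the terms after cut $j$, whose total weight is $H_j'$.

Put $u_j=w_j(x_j)$ and $v_j=w_j(x'_j)$, and expand (3) in $\delta$. The constant term is $\Lambda$. The coefficient of $\delta u_j$ is $H_j-\lambda(H_j/\lambda)=0$, and the same holds for $\delta v_j$. The mixed terms of order $\delta^2$ have the following coefficients.

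* For $j<l$, every term involving $u_j$ also contains $a_l$. So $u_ju_l$ has coefficient $H_j-H_j=0$. By symmetry, $v_jv_l$ has coefficient $0$.
* The product $u_jv_j$ occurs only in cut $j$, with coefficient $S_j$.
* For $l>j$, no term involves both $u_j$ and $v_l$.
* For $l<j$, the product $u_jv_l$ receives $H_j-H_l-\lambda$ from the terms strictly between the two cuts, $-H_j$ from cut $j$, and $-H_l'$ from cut $l$. The total is $-\Lambda$.

Adding the $\delta^2$ terms of $a_j$ and $b_j$, the coefficient of $\delta^2$ is
$$Q=-\sum_j\frac{S_j}2(v_j-u_j)^2-\Lambda\sum_{l<j}u_jv_l-\frac\Lambda2\sum_ju_j^2+\Lambda\tau\sum_ju_j .$$
With $d_l=v_l-u_l$, this becomes
$$Q=\frac{\Lambda\tau^2}2-\frac\Lambda2\Big(\sum_ju_j-\tau\Big)^2-\sum_l\Big[\frac{S_l}2d_l^2+\Lambda d_l\sum_{j>l}u_j\Big].\tag{4}$$

Since $R\ge4mW$, we have $\Lambda\le3R$ and $S_l\ge\frac32R^2\ge2\Lambda mW$. If the integer $d_l$ is nonzero, its bracket in (4) is therefore at least
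$$|d_l|\big(\Lambda mW-\Lambda(m-1)W\big)\ge\Lambda .$$
So $Q=\Lambda\tau^2/2$ when $u=v$ and $\sum_ju_j=\tau$. In every other case, $Q$ is smaller by at least $\Lambda/2\ge1$.

The terms of order three and higher have absolute value at most $\Gamma\delta^3\le\delta^2/64$. Consequently, if (2) has a solution, the left words of every optimal output give one. This proves NP-hardness.

Finally, for fixed $q$, an algorithm with time $q^{cL}\mathrm{poly}(|p|)$ would decide the formula in time $2^{O(cm_0)}\mathrm{poly}(m_0)$. The constant in the exponent is absolute, so a small enough absolute $c$ contradicts ETH. ∎

### A.3 Proof of Corollary 4.1.1

Take a binary instance from Theorem 4.1. On the states $[L]\times\{0,1\}$, start at $(1,x)$ with probability $\pi_1(x)$, and move from $(j,x)$ to $(j+1,x')$ with probability $P_j(x,x')$. From $(L,x)$, move uniformly.

This chain is time-homogeneous. A window containing a wrong position label has probability zero. So the optimal value is still $g^*$, and dropping the labels from an output cannot decrease its value.

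Let $\Delta$ be the product of all denominators in the original input. Every original value $g(y)$ is a multiple of $1/\Delta$. Mix the new initial distribution and each transition row with the uniform distribution, giving the latter weight $\xi=1/(4L^2\Delta)$. A step-by-step coupling shows that the sequence distribution moves by at most $L\xi$ in total variation. Hence each value of $g$ moves by at most $L^2\xi$.

An optimal output of the mixed chain, with its labels dropped, therefore has original value at least $g^*-1/(2\Delta)$. It must be optimal. ∎

### A.4 Proof of Lemma 4.2

Let $\rho=\eta/(2q)$ and $Z=\rho^N/2$. We first build a chain on $\mathcal A\cup\{\bot\}$ from its marginals $\pi_j$ and its edge marginals $\mu_j$. For $x,x'\in\mathcal A$, set
$$\pi_j(x)=\frac\rho2f_j(x)h_j(x),\qquad \mu_j(x,x')=\frac{\rho^2}2f_j(x)\,w_j(x,x')\,h_{j+1}(x').$$
Then $\pi_j(\mathcal A)\le1/4$. Put the remaining mass on $\bot$.

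Since $q\rho\le\eta$, the sum of $\mu_j(x,x')$ over $x'\in\mathcal A$ is at most $\pi_j(x)$. Likewise, its sum over $x\in\mathcal A$ is at most $\pi_{j+1}(x')$. Define $\mu_j(x,\bot)$ and $\mu_j(\bot,x')$ to be the respective differences, and set
$$\mu_j(\bot,\bot)=\pi_j(\bot)-\sum_{x'\in\mathcal A}\mu_j(\bot,x')\ge\frac34-\frac14 .$$
Now $\mu_j$ is a probability distribution with marginals $\pi_j$ and $\pi_{j+1}$. So $P_j(x,x')=\mu_j(x,x')/\pi_j(x)$ defines a chain with these marginals. Replace each occurrence of $\bot$ by an independent uniform element of $\mathcal B$. The result is still a Markov chain.

For $x,x'\in\mathcal A$ we have
$$P_j(x,x')=\rho\,w_j(x,x')\,\frac{h_{j+1}(x')}{h_j(x)} .$$
The ratios telescope in (1), which gives the stated formula for windows in $\mathcal A^N$.

For any other window, (1) has one factor for each token. A token in $\mathcal B$ contributes at most $1/|\mathcal B|\le\kappa\rho/2$. Consider a maximal run of $\ell$ tokens from $\mathcal A$ within the window, starting at position $j$. Its first factor is at most $\frac43\pi_j(y_j)\le\rho h_j(y_j)$. By telescoping, the whole run contributes at most $\rho^\ell$. At least one token lies in $\mathcal B$, so the window has probability at most $\kappa\rho^N/2=\kappa Z$. ∎

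### A.5 Proofs of Theorem 4.3 and Proposition 2

Fix an integer $b\ge1$. Take a CNF formula with $v$ variables and $m$ clauses. Divide its variables into $n=\lceil v/b\rceil$ blocks of size $b$, adding unused variables if needed. Set $N=n+1$ and $L=(m+2)n$, and write $(t,j)$ for position $tn+j$, where $0\le t\le m+1$ and $j\in[n]$. The windows run from $(t,j)$ to $(t+1,j)$, for $0\le t\le m$.

A symbol of $\mathcal A$ consists of a flag bit and a number in $\{0,2^{-b},\dots,1-2^{-b}\}$. At position $(t,j)$, the number encodes an assignment to block $j$. For $y\in\mathcal A^L$, let $d_{t,j}$ be this number when $1\le t\le m$, and let $d_{0,j}=d_{m+1,j}=0$. Put
$$\delta=\frac{1}{2^{2b+6}M(n+2)^3},\qquad\theta=2^{-2b-3}\delta^2 .$$

**Horizontal links.** For $1\le t\le m$, the flag at $(t,j)$ should be $1$ exactly when the block assignment there satisfies clause $t$, or when $j>1$ and the preceding flag is $1$. In addition, the flag at $(t,n)$ should be $1$. Call $(t,j)$ *faulty* if a requirement on it fails. This depends only on the tokens of the edge entering it.

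Give that edge weight $w=1-\delta^2$ if the position is faulty. In all other cases let $w=1$. The flags of row $t$ can be chosen without faults exactly when the assignment in that row satisfies clause $t$.

**Vertical links.** Let $\chi_t=1$ for $1\le t<m$, and $\chi_0=\chi_m=0$. For $0\le t\le m$, define
$$2f_{(t,j)}=1+(-1)^t\delta d_{t,j}-\tfrac12\chi_t\delta^2d_{t,j}^2,$$
$$2h_{(t+1,j)}=1+(-1)^t\delta d_{t+1,j}-\tfrac12\chi_t\delta^2d_{t+1,j}^2 .$$
Each depends only on the token at its own position. Set the remaining $f$ and $h$ to $1/2$. Apply Lemma 4.2 with $\eta=1/4$ and $\kappa=1/8$. The vocabulary has size $129\cdot2^{b+1}\le2^{b+9}$.

**Expansion.** For $y\in\mathcal A^L$, the probability of a window times $4/Z$ is a product of $n+2$ factors $1+a\delta+a'\delta^2$, with $|a|,|a'|\le1$. The absolute values of its coefficients are bounded by those of $e^{2(n+2)\delta}$. The product is therefore at least $1/2$, and its terms of degree three and higher total at most $(2(n+2)\delta)^3=\theta/M$ in absolute value.

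In particular, every window in $\mathcal A^N$ has probability at least $Z/8=\kappa Z$. Replacing all tokens from $\mathcal B$ by tokens from $\mathcal A$ cannot decrease $g$. Thus $g^*$ is attained in $\mathcal A^L$.

Up to second order, the product for the window starting at $(t,j)$ is
$$1+(-1)^t\delta(d_{t,j}+d_{t+1,j})-\delta^2\Big(\tfrac12\chi_t(d_{t,j}-d_{t+1,j})^2+F_{t,j}\Big),$$
where $F_{t,j}$ counts its edges that enter faulty positions. The linear terms cancel when summed over $t$. Hence
$$\big|\,4g(y)/Z-M+\delta^2E(y)\,\big|\le\theta,\qquad E(y)=\sum_{t,j}\Big(\tfrac12\chi_t(d_{t,j}-d_{t+1,j})^2+F_{t,j}\Big).$$

We have $E(y)=0$ exactly when rows $1,\dots,m$ carry the same assignment and no position is faulty. Such a $y$ exists exactly when the formula is satisfiable. Any nonzero value of $E$ is at least $2^{-2b-1}$. Therefore
$$4g^*/Z\ge M-\theta\ \text{ if the formula is satisfiable},\qquad 4g^*/Z\le M-3\theta\ \text{ otherwise}.$$

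For Theorem 4.3, choose $b\ge9/\zeta$. The instance has polynomial size, and
$$|\mathcal V|^{(1-\zeta)N}\le2^{(1-\zeta)(b+9)(v/b+2)}=O\big(2^{(1-\zeta^2)v}\big).$$

For Proposition 2, choose $b=1$, so that $|\mathcal V|=516$. Take $\varepsilon=\theta/M$, whose inverse is polynomial in the size of the formula. A $(1-\varepsilon)$-optimal output has $4g/Z\ge M-2\theta$ exactly when the formula is satisfiable. ∎

### A.6 Proof of Lemma 5.1

**Patches.** Let $i_0=\min\mathcal I$. Write $(r,j)$ for position $i_0+rn+j$, where $0\le r\le k$ and $0\le j\le n$. Thus $(r,n)$ and $(r+1,0)$ are the same position. If some positions exceed $L$, extend the chain by uniform tokens, which does not affect $g_{\mathcal I}$. Let $\bar\pi_{r,j}$ be the marginal at $(r,j)$ if that index belongs to $\mathcal I$, and zero otherwise.

A *patch* on an interval $[a,b]\subseteq[0,n]$ is an array of tokens $z_{r,j}$ with $0\le r\le k$ and $a\le j\le b$. Its *boundary* consists of columns $a$ and $b$. A patch on $[0,n]$ is *closed* if $z_{r,n}=z_{r+1,0}$ for all $r<k$. This depends only on the boundary, and closed patches correspond to token sequences on our positions.

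Let $P_{r,j}(z)$ be the probability of the transition from $z_{r,j}$ to $z_{r,j+1}$ at position $(r,j)$. A patch has $2k+1$ *features*:
$$A_r(z)=\prod_{j=a}^{b-1}P_{r,j}(z)\qquad(0\le r\le k),$$
$$C_r(z)=\sum_{j=a}^{b-1}\bar\pi_{r,j}(z_{r,j})\prod_{l=j}^{b-1}P_{r,l}(z)\prod_{l=a}^{j-1}P_{r+1,l}(z)\qquad(0\le r<k).$$
By (1), a closed patch has $g_{\mathcal I}(z)=\sum_rC_r(z)$. If $z$ is formed by joining a left patch $z'$ and a right patch $z''$ along a shared column, then
$$A_r(z)=A_r(z')A_r(z''),\qquad C_r(z)=C_r(z')A_r(z'')+A_{r+1}(z')C_r(z'').\tag{5}$$

**Normalization.** Each feature $\varphi$ is a sum of products, with a single product when $\varphi=A_r$. Fix an interval $[a,b]$ and a boundary. Maximize each product separately over the patches with that boundary, add the maxima, and multiply by $(1+1/n)^{b-a}$. Call the result $U_\varphi$. Given the boundary, the rows can be chosen independently, so the Viterbi algorithm computes $U_\varphi$ in polynomial time.

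Define $x_\varphi(z)=\varphi(z)/U_\varphi$, with $0/0=0$. Then $0\le x_\varphi(z)\le n/(n+1)$.

Fixing a middle column can only decrease each maximum. So the equations (5) hold with "$\ge$" when every feature is replaced by its $U$. Dividing (5) by $U_\varphi$, we get an expression with at most two terms,
$$x_\varphi(z)=\sum_e\omega_e\,x_{\varphi'_e}(z')\,x_{\varphi''_e}(z''),\qquad\omega_e\ge0,\quad\sum_e\omega_e\le1 .\tag{6}$$
The weights depend on $z'$ and $z''$ only through their boundaries. If $U_\varphi=0$, we take all weights to be zero.

**The algorithm.** Build a balanced binary tree over the $n$ unit intervals of $[0,n]$, with height $H=\lceil\log_2n\rceil$. Let $\delta$ be a rational number between one half of
$$\frac{\varepsilon}{2(H+1)\ln(ekn)}$$
and this value. For $x>0$, let the *label* of $x$ be an integer within distance $1$ of $(2/\delta)\ln\ln(1/x)$. Give $x=0$ a label of its own. Labels are computable in polynomial time. If $x$ and $\tilde x$ have the same label, then
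$$\tilde x\ge x^{\exp(\delta)}.\tag{7}$$

At a leaf, keep every patch. At an internal node, form all joins of patches kept at its two children. Keep one join for each combination of a boundary and a list of the $2k+1$ labels of the numbers $x_\varphi$. At the root, return the best kept closed patch.

**Accuracy.** We claim that every patch $z$ at a node of height $h$ has a kept patch $\tilde z$ with the same boundary such that
$$x_\varphi(\tilde z)\ge x_\varphi(z)^{\exp(\delta h)}\qquad\text{for all }\varphi .$$
This is clear at the leaves. At an internal node, split $z$ into $z'$ and $z''$. Join their kept replacements into a patch $\hat z$, and let $\beta=e^{\delta(h-1)}$. By (6), the induction hypothesis and Jensen's inequality,
$$x_\varphi(\hat z)\ge\sum_e\omega_e\big(x_{\varphi'_e}(z')\,x_{\varphi''_e}(z'')\big)^\beta\ge x_\varphi(z)^\beta .$$
Some kept patch has the same boundary and labels as $\hat z$, so (7) proves the claim.

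Now let $z^*$ be an optimal closed patch, with value $g^*_{\mathcal I}>0$. Let $U=\sum_rU_{C_r}$ for its boundary. Each of the $kn$ maxima in $U$ is either zero or the probability of an $N$-gram on a window of $\mathcal I$. Each is therefore at most $g_{\mathcal I}^*$, and so $U\le ekn\,g^*_{\mathcal I}$.

The kept replacement $\tilde z$ of $z^*$ is closed. With $\beta=e^{\delta H}$, Jensen's inequality gives
$$g_{\mathcal I}(\tilde z)\ge\sum_rU_{C_r}\,x_{C_r}(z^*)^\beta\ge U\Big(\frac{g^*_{\mathcal I}}U\Big)^\beta\ge g^*_{\mathcal I}\,(ekn)^{-(\beta-1)} .$$
Since $\beta-1\le2\delta H\le\varepsilon/\ln(ekn)$, the right side is at least $(1-\varepsilon)g^*_{\mathcal I}$.

**Running time.** A nonzero $x_\varphi$ is a rational number with $\mathrm{poly}(|p|)$ bits, so
$$\frac1{n+1}\le\ln\frac1{x_\varphi}\le\mathrm{poly}(|p|).$$
Each feature therefore has $O(\delta^{-1}\log|p|)=O(\varepsilon^{-1}\log^3|p|)$ possible labels. A join is determined by three columns and two lists of labels. The number of joins at a node is thus at most
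$$|\mathcal V|^{3(k+1)}\cdot O\big(\varepsilon^{-1}\log^3|p|\big)^{4k+2}.$$
Apply the inequality $(\ln s)^t\le t!\,s$ with $s=|p|$ and $t=12k+6$. The count becomes $(k|\mathcal V|/\varepsilon)^{O(k)}|p|$. There are fewer than $2n$ nodes, and each join takes polynomial time. ∎

### A.7 Proof of Theorem 5.2

The case $N=1$ is covered by Proposition 1. For $N\ge2$, run Algorithm 1.

Fix $s$. Each remaining run has at most $kn$ windows. If one run ends with window $i$, then it covers no position after $i+n$, while the next run starts at $i+n+1$. Different runs therefore use disjoint positions, and their answers can be combined.

Each window is discarded for exactly one $s$. So for some $s$, the discarded windows contribute at most $g^*/(k+1)$ to a fixed optimal output. If $k=\lceil2/\varepsilon\rceil$, this is at most $\varepsilon g^*/2$. Otherwise there are only $k$ batches, and some $s$ discards nothing. In both cases the output has value at least $(1-\varepsilon/2)^2g^*\ge(1-\varepsilon)g^*$.

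The running time follows from Lemma 5.1, since $k\le\min\{3/\varepsilon,\,2L/N\}$. ∎

### A.8 Proof of Theorem 5.3

The division into rows and columns follows the matrix tiling argument of Marx (2007). Take an instance of Gap-3SAT$_\alpha$ with $m$ clauses, and an integer $k$ with $4/\alpha\le k\le m$. Divide the clauses into $k$ groups of size at most $\lceil m/k\rceil\le2m/k$, and let $D=2^{3\lceil m/k\rceil}$.

Consider the assignments to the variables of group $t$ that satisfy that group. Number them by a set $\mathcal S_t\subseteq[D]$. If some $\mathcal S_t$ is empty, the formula is unsatisfiable, so assume none is.

**The chain.** The positions are the triples $(t,s,z)\in[k]\times[k]\times[D]$, in lexicographic order. Such a position lies in *row* $t$, *column* $s$ and *cell* $(t,s)$. Take $n=kD$. For $t<k$, the window starting at $(t,s,z)$ ends at $(t+1,s,z)$.

Let $\mathcal A=[D]^2$. A symbol $(a,b)$ is *valid* in cell $(t,s)$ if $a\in\mathcal S_t$, $b\in\mathcal S_s$, and the two assignments agree on their shared variables. An edge has weight $w=1$ if all of the following hold, and weight $0$ otherwise:

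* both symbols are valid in their cells;
* they are equal if they lie in the same cell;
* they have the same $a$ if they lie in the same row.

At position $(t,s,z)$, let $f(a,b)=h(a,b)=1$ if $b=z$, and $f(a,b)=h(a,b)=1/M$ otherwise. Apply Lemma 4.2 with $\eta=\kappa=1/M$. The resulting chain has $|p|=(kD)^{O(1)}$, and it is built in time polynomial in $m$, $k$ and $D$.

Call a window of $y$ *full* if its symbols lie in $\mathcal A$, its edges have weight $1$, and both end factors equal $1$. A full window has probability $Z$, and any other has probability at most $Z/M$. If $F(y)$ counts the full windows, then
$$F(y)\le g(y)/Z\le F(y)+1 .\tag{8}$$

At most one full window starts in each cell. Indeed, suppose full windows start at $(t,s,z)$ and $(t,s,z')$ with $z<z'$. The first contains both positions, so they carry the same symbol $(a,b)$. This gives $z=b=z'$, a contradiction.

**Satisfiable formulas.** Let $a_t$ be the restriction of a satisfying assignment to group $t$. Fill cell $(t,s)$ with $(a_t,a_s)$. For every $t<k$ and every $s$, the window starting at $(t,s,a_s)$ is full. Hence $g^*/Z\ge k(k-1)$.

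**Formulas far from satisfiable.** Fix any output. Call column $s$ *clean* if a full window starts in cell $(t,s)$ for every $t<k$. We claim that the groups indexed by the clean columns can be satisfied together.

This is immediate if at most one column is clean. Otherwise, order the full windows of the clean columns by their starting positions. Two consecutive ones start either in the same row, or in cells $(t,s_{\max})$ and $(t+1,s_{\min})$, where $s_{\min}<s_{\max}$ are the extreme clean columns. In both cases their starts are less than $n$ apart.

These windows therefore cover an interval $I$ in which every edge has weight $1$. The interval meets every cell of every clean column. Within $I$, all symbols are valid, each cell carries a single symbol, and each row $t$ has a single first coordinate $a_t$.

Let $s$ be clean. The full window from cell $(t,s)$ to cell $(t+1,s)$ shows that these cells have the same second coordinate within $I$. Call the common value $b_s$. Validity in cell $(s,s)$ gives $b_s=a_s$. Validity in cell $(t,s)$ then shows that $a_t$ agrees with $a_s$. So the assignments $a_s$ of the clean columns agree pairwise, which proves the claim.

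Every assignment violates at least $\alpha m$ clauses, and each group has at most $2m/k$ clauses. Hence at least $\alpha k/2$ columns are not clean. By (8) and $k\ge4/\alpha$,
$$g^*/Z\le k(k-1)-\frac{\alpha k}2+1\le k(k-1)-\frac{\alpha k}4 .$$
If $\varepsilon\le\alpha/(4k)$, this is strictly less than $(1-\varepsilon)k(k-1)$. The value of a $(1-\varepsilon)$-optimal output therefore distinguishes the two cases.

**Running times.** Note that $\log|p|=O(m/k+\log k)$. In what follows, formulas with $m<k$ are solved by enumeration.

For part 1, fix a small $\varepsilon$ and take $k=\lfloor\alpha/(4\varepsilon)\rfloor$. Building the chain and evaluating an output take time $2^{O(m/k)}\mathrm{poly}(m)$. An algorithm with time $O(|p|^{c/\varepsilon})$ takes time $2^{O(cm/\alpha)}$, up to a factor depending only on $\varepsilon$. For sufficiently small $c$ and $\varepsilon$, this contradicts Gap-ETH.

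For part 2, apply the PCP theorem to a 3-CNF formula with $m_0$ clauses, obtaining $m=O(m_0\log^{c_1}m_0)$. Take $k=\lceil(\log m_0)^{(c_1+1)/\zeta}\rceil$ and $\varepsilon=\alpha/(4k)$. The assumed algorithm decides the formula in time
$$2^{\mathrm{poly}(\log m_0)+O(m/k^\zeta)}=2^{O(m_0/\log m_0)},$$
which contradicts ETH. ∎
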